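\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,graphicx}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eF}{\epsilon_{\mathcal{F}}}
\newcommand{\eR}{\epsilon_{\mathrm{R}}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\clip}{\mathrm{clip}}

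\begin{document}

\title{\textbf{Any Nontrivial Bellman Completeness Suffices for\\ Offline Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for \emph{offline reinforcement learning} with function approximation allow the Bellman backups to miss the function class by some $\eF$, and they pay for it with an error floor that no amount of data removes. We show that the floor is unnecessary under the completeness condition of Yin, Wang and Wang, which covers all value functions bounded by the horizon $H$. The zero function already meets this condition with $\eF=H+1$. We prove that \emph{every} $\eF<H$ is enough. Suppose $Q^\star$ lies in a differentiable class with $d$ parameters, and we see $K$ trajectories with concentrability $C$ and recorded action probabilities at least $1/B$. Then one algorithm has suboptimality $\widetilde O\big((CH)^{O(1+\rho)}\sqrt{Bd/K}\big)$, where $\rho=\log B/\log(H/\eF)$. Thus a class that predicts backups with $99\%$ error still gives the $1/\sqrt K$ rate, with polynomial sample complexity for fixed $B$. We prove that the exponent must grow linearly in $\rho$, and that polynomial learning is impossible at $\eF=H$. Without recorded probabilities the floor can still be removed when $\eF\lesssim 1/(CH)$, but in general $e^{\Omega(\eF)}$ trajectories are needed.
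\end{abstract}

\section{Introduction}

\emph{Offline reinforcement learning} seeks a good policy for an unknown Markov decision process (MDP) from logged trajectories. With a large state space the learner works inside a function class $\cF$, and the theory asks two things of this class. \emph{Realizability} says that $\cF$ contains the optimal action-value function $Q^\star$. \emph{Bellman completeness} says that $\cF$ also contains the Bellman backups of other value functions. The first is the ordinary assumption of supervised learning. The second is much harder to believe, yet it cannot simply be dropped \citep{foster2022}.

The usual compromise is to let completeness fail by an amount $\eF$ and to carry $\eF$ into the bound. For differentiable classes with $Q^\star\in\cF$, Theorem~3.1 of \citet{yin2022} bounds the suboptimality of fitted Q-learning by a vanishing statistical term plus
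\begin{equation}\label{eq:floor}
O\big(\sqrt{C_2H^3\eF}+H\eF\big),
\end{equation}
where $C_2$ is a concentrability coefficient. Their Appendix~H explains that $\eF$ enters their instance-dependent bounds as well. The term \eqref{eq:floor} does not shrink with the sample size, and it exceeds the trivial bound $H$ once $\eF\gtrsim1/(C_2H)$. Each gain in accuracy therefore calls for a class that models the dynamics more precisely.

We ask how much completeness is really needed. The condition of \citet{yin2022} has a feature that their analysis does not exploit: it ranges over \emph{all} bounded value functions, including ones outside $\cF$. For a condition of this form, an arbitrarily small advantage over the trivial predictor turns out to be enough.

\begin{definition}[Weak Bellman completeness]\label{def:weak}
Let $T_hV$ be the Bellman backup of $V$ at step $h$. A class $\cF$ has completeness error $\eF$ if
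\[
\sup_{\norm{V}_\infty\le H}\ \inf_{g\in\cF}\ \norm{g-T_hV}_\infty\le\eF\qquad\text{for all }h\in[H].
\]
It is \emph{weakly complete} if this holds with some $\eF<H$.
\end{definition}

\textbf{Why consider weak completeness?}
\begin{itemize}
\item It is close to having no assumption. Any class that contains the zero function has error $H+1$. The relation to ordinary completeness is like that of weak to strong learning \citep{schapire1990}.
\item It tolerates dynamics that are mostly arbitrary. Let each transition kernel mix a linear MDP, with weight $1\%$, and any kernel at all, with weight $99\%$. If rewards are linear, the linear class has $\eF\le0.99H$. Likewise, group the state-action pairs into cells with a common mean reward, such that next-state laws within a cell are at total variation distance at most $0.99$. Piecewise constant functions then have $\eF\le0.99H$. Enlarging $\cF$ preserves the property, so one may add a neural network to realize $Q^\star$.
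\end{itemize}

\subsection{Related works}

\textbf{Approximate completeness.} An additive completeness error appears in the standard analyses of fitted and minimax methods \citep{munos2008,antos2008,chen2019,xie2020}. \citet{golowich2024} show that such a term is necessary for linear classes under single-policy coverage. Completeness over all bounded value functions is used by \citet{wang2020}, \citet{yin2022} and \citet{di2024}. The last paper sharpens the dimension dependence of \citet{yin2022}. All three need the error to be small compared with the target accuracy.

\textbf{Offline RL without completeness.} Realizability and concentrability do not suffice with transition data \citep{foster2022}, and policy evaluation remains hard with trajectories \citep{jia2024}. Positive results assume something else. \citet{xie2021} require the data distribution to dominate every next-state law. \citet{xie2020} and \citet{zhan2022} require a class that realizes density ratios, and \citet{vanderlaan2025} reweight the regressions by estimated ratios. \citet{tkachuk2024} require linear action values for all policies. Recent work treats policy evaluation through moment matching \citep{li2026} and $Q^\star$-approximation under partial coverage \citep{liu2026}.

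The closest work in aim is \citet{zanette2023}. It removes the floor from off-policy prediction when the class captures a fixed fraction of every Bellman residual. Weak completeness does not promise this, since a residual can be almost invisible to every one-step test built from $\cF$.

\textbf{Techniques.} Testing Bellman residuals against weight functions follows \citet{antos2008}, \citet{xie2020} and \citet{zanette2022}. Our quadratic offset resembles that of \citet{amortila2024}. \citet{hu2023} use importance weights on short windows to evaluate policies in mixing processes, and their rate has an exponent of the same shape as our $\rho$. We assume neither mixing nor discounting. Our lower bounds borrow randomly planted state sets from \citet{foster2022}, and the idea of hiding an effect behind a long block of steps from \citet{jia2024}.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
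\begin{tabular}{|c|c|c|c|}
\hline
Result & Completeness error & Action probabilities & Conclusion\\
\hline\hline
\citet{yin2022} & $\eF\lesssim1/(C_2H)$ & not used & error floor $\sqrt{C_2H^3\eF}$\\
\hline
Theorem~\ref{thm:zero} & $\eF\lesssim1/(C_\infty H)$ & not used & gap $H^2\sqrt{C_2d/K}$\\
\hline
Theorem~\ref{thm:main} & any $\eF<H$ & recorded & gap $(C_\infty H)^{O(1+\rho)}\sqrt{Bd/K}$\\
\hline
Theorem~\ref{thm:lower} & any fixed $\eF/H\in(0,1)$ & recorded & $K\ge(C_\infty H)^{\rho/4}$ is necessary\\
\hline
Theorem~\ref{thm:lower} & $\eF=H$ & recorded & $K\ge e^{\Omega(H^{1/3})}$ is necessary\\
\hline
Theorem~\ref{thm:hidden} & $4\le\eF\le H$ & unavailable & $K\ge e^{\eF/4}/9$ is necessary\\
\hline
\end{tabular}}
\caption{The price of inexact completeness when $Q^\star\in\cF$. Here $\rho=\log B/\log(H/\eF)$, the coefficients $C_2,C_\infty$ are in Assumption~\ref{as:cov}, and $B$ is in Assumption~\ref{as:prop}. Logarithmic factors are omitted from the upper bounds.}
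\end{table}

\subsection{Our contribution}

We show that weak completeness, together with realizability and concentrability, gives the $1/\sqrt K$ rate from trajectories with recorded action probabilities (Theorem~\ref{thm:main}). To our knowledge this is the first offline guarantee that tolerates a completeness error comparable to the whole range of the value functions. The only approximation error left in the bound is the distance from $Q^\star$ to $\cF$. The completeness error affects only the power of $C_\infty H$ in the sample size, and we determine its effect on that power up to a universal factor (Theorem~\ref{thm:lower}). We also show what changes when action probabilities are not recorded (Theorems~\ref{thm:zero} and~\ref{thm:hidden}). The upper bounds hold for every class with finite covering numbers and need no identifiability or curvature condition.

\section{Preliminaries}

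\textbf{Episodic Markov decision process.} The state space is standard Borel, the action space is finite, and all functions are measurable. Write $z=(s,a)$. An episode starts from $s_1\sim d_1$. Given $z_h$, the reward $r_h\in[0,1]$ and the next state $s_{h+1}$ are drawn independently of the past. Let
\[
P_hV(z)=\E[V(s_{h+1})\mid z_h=z],\qquad T_hV(z)=\E[r_h\mid z_h=z]+P_hV(z).
\]
Policies are Markov and may be randomized. A policy $\pi$ has value $v^\pi=\E_\pi\sum_{h=1}^Hr_h$, and $d_h^\pi$ is the law of $z_h$ under it. The optimal value and action values are $v^\star$ and $Q_h^\star$.

\textbf{Offline reinforcement learning.} The learner sees $K$ independent episodes of a behavior policy $\mu$ and returns a policy $\hpi$. We write $\norm{g}_{\mu,h}^2=\E_\mu g(z_h)^2$. We write $\E_{i,\pi}$ for expectation under the policy that follows $\mu$ at steps $1,\dots,i$ and $\pi$ afterwards.

\subsection{Assumptions}

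\begin{assumption}[Realizability and weak completeness]\label{as:rep}
For all $h$, $\inf_{g\in\cF}\norm{g-Q_h^\star}_\infty\le\eR$. Moreover $\cF$ has completeness error $\eF<H$.
\end{assumption}

With $\eR=0$ this is Assumption~2.1 of \citet{yin2022}.

\begin{assumption}[Concentrability]\label{as:cov}
Let $C_2=\sup_{\pi,h}\norm{d_h^\pi/d_h^\mu}_{\mu,h}^2$ and $C_\infty=\sup_{\pi,h}\norm{d_h^\pi/d_h^\mu}_\infty$. We assume $C_2<\infty$.
\end{assumption}

The coefficient $C_2$ is their $C_{\mathrm{eff}}$, and $1\le C_2\le C_\infty$. Statements that involve $C_\infty$ need it to be finite too.

\begin{assumption}[Recorded propensities]\label{as:prop}
For a known $B\ge2$ we have $\mu_h(a\mid s)\ge1/B$ for all $h,s,a$. The data contain the probability $\mu_h(a_h\mid s_h)$ of each logged action.
\end{assumption}

This assumption is absent from \citet{yin2022}. Theorem~\ref{thm:zero} does not use it, and Theorem~\ref{thm:hidden} shows that the main result fails without the recorded probabilities.

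\textbf{Size of the class.} Fix $\alpha>0$ and a finite $\alpha$-net $\cN$ of $\cF$ in the supremum norm, and put $\Lambda=\log|\cN|$. A differentiable class has the form $\{f(\theta,\phi(\cdot)):\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$. If $\Theta$ lies in a ball of radius $C_\Theta$ on which $\norm{\nabla_\theta f}_2\le\kappa_1$, we can take $\Lambda\le d\log(1+2\kappa_1C_\Theta/\alpha)$.

\section{Weak Completeness Leaves No Error Floor}

Throughout the upper bounds, $\eta$ is any number with $(\eF+\alpha)/H\le\eta<1$. Let $\delta\in(0,1)$ be the failure probability, $\epsilon_0=\eR+\alpha$ and $J=\lceil\log_2\max\{K,H/\alpha\}\rceil$. For $m\ge0$ define
\[
\iota_m=(m+4J+8)\Lambda+\log\frac{16(H+1)^4(J+1)}{\delta},\qquad
u_m=\frac{21B^mH^2\iota_m}{K},\qquad \tau_m^2=16\epsilon_0^2+2u_m .
\]
Note that $\tau_0$ does not involve $B$. As a warm-up, we treat small $\eF$ and an unknown behavior policy.

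\begin{theorem}\label{thm:zero}
Suppose Assumptions~\ref{as:rep} and~\ref{as:cov} hold and $\eta\le1/(512H^2C_\infty)$. Run Algorithm~\ref{alg} with tests of length zero only. With probability at least $1-\delta$,
\[
v^\star-v^{\hpi}\le9H\sqrt{C_2}\,\tau_0 .
\]
\end{theorem}

The hypothesis reads $\eF\lesssim1/(C_\infty H)$. Apart from having $C_\infty$ in place of $C_2$, this is the whole range in which \eqref{eq:floor} is informative. The bound does not contain $\eF$ or the number of actions. The proof is in Appendix~\ref{app:zero}. To reach larger $\eF$ we must look at several steps of a trajectory at once.

\textbf{Motivation of the algorithm.} A weakly complete class cannot measure a Bellman residual accurately. But the value of a policy depends on the residual only through its mean. It is therefore enough that the residual at step $l$ be unpredictable from step $l-k$. We enforce this by checking that no simple function of a recent state-action pair correlates with it.

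\textbf{Algorithm~\ref{alg} description.} Let $\cN_h$ consist of the elements of $\cN$ clipped to $[0,H-h+1]$. A \emph{candidate} is a tuple $f\in\cN_1\times\dots\times\cN_H$. It has a greedy policy $\pi^f$, with ties broken in a fixed order. It also has values $V_h^f=\max_af_h(\cdot,a)$, with $V^f_{H+1}=0$, and temporal differences
\[
Y_h^f=f_h(z_h)-r_h-V_{h+1}^f(s_{h+1})\in[-H,H].
\]
Let $\cT=\{H,H/2,\dots,H2^{-J}\}$ and $\cG=\{(g-g')/(2H):g,g'\in\cN\}$. The class $\cW$ consists of the following functions and their negatives, where $h\in[H]$, $g,g'\in\cN_h$, $g_t,g_t^\pm\in\cG$ and $Hb\in\cT$ are arbitrary:
\begin{itemize}
\item[(W1)] the constants $t\in\cT$;
\item[(W2)] the \emph{witnesses} $\max_{t\in\cT}\,t\cdot\mathbf 1\{g_t>0\}$;
\item[(W3)] the functions $(g-g')_+/H$;
\item[(W4)] the functions $\clip_{[-H,H]}\big(g-g'-\sum_{t\in\cT}t\,[(g_t^+-b)_+-(g_t^--b)_+]\big)$.
\end{itemize}
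Type (W4) is needed only for Theorem~\ref{thm:zero}. All these functions are bounded by $H$, and $|\cW|\le8H(J+1)e^{(4J+6)\Lambda}$.

A \emph{test} is a tuple $(i,j,l,\pi,w)$ with $0\le i\le j\le l\le H$ and $j\ge1$, where $\pi$ is the greedy policy of a candidate and $w\in\cW$. Its \emph{length} is $l-i$. On one episode it gives the candidate $f$ the score
\begin{equation}\label{eq:score}
X=\prod_{h=i+1}^{l}\frac{\mathbf 1\{a_h=\pi_h(s_h)\}}{\mu_h(a_h\mid s_h)}\cdot\Big(w(z_j)Y_l^f-\frac18w(z_j)^2\Big).
\end{equation}
The product is empty for tests of length zero, so these need no propensities.

\begin{algorithm}[H]
\caption{Windowed Residual Testing}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$ episodes, the $\alpha$-net $\cN$, the bound $B$, the confidence level $\delta$.
\FOR{each candidate $f$}
\STATE For each test, let $\bar X$ be the average of \eqref{eq:score} over the episodes.
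\STATE Set $\mathrm{Score}(f)\leftarrow\max_{(i,j,l,\pi,w)}\{\bar X-u_{l-i}\}$.
\ENDFOR
\STATE \textbf{Output:} the greedy policy $\hpi$ of a candidate $\widehat f$ with the smallest score.
\end{algorithmic}
\end{algorithm}

Given the net, the algorithm does not use $\eF$, $\eR$ or the concentrability coefficients. We now state the main result, which is proved in Appendices~\ref{app:basic}--\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:rep}--\ref{as:prop} hold, and let $\beta=74\eta/(1+73\eta)<1$. With probability at least $1-\delta$, for all integers $k\ge1$ simultaneously, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:first}
v^\star-v^{\hpi}\le3H\sqrt{C_2}\,\big(H\beta^{k/2}+9\tau_k\big).
\end{equation}
On the same event, for every $k$ with $\beta^k\le(8HC_\infty)^{-2}$,
\begin{equation}\label{eq:second}
v^\star-v^{\hpi}\le34H\sqrt{C_2}\,\tau_k .
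\end{equation}
\end{theorem}

\begin{corollary}[Differentiable classes]\label{cor}
Let $\cF$ be a differentiable class with $d$ parameters that satisfies the assumptions of Theorem~\ref{thm:main}, with $\eF<\eta H$ and $\eta<1$. Put $\rho=\log B/\log(1/\eta)$ and $\alpha=\min\{\eta H-\eF,H/\sqrt K\}$. With probability at least $1-\delta$,
\[
v^\star-v^{\hpi}\le136H\sqrt{C_2}\,\eR+\widetilde O\left((8HC_\infty)^{74\rho}H^2\sqrt{\frac{BC_2d}{(1-\eta)K}}\right),
\]
where $\widetilde O$ hides logarithmic factors.
\end{corollary}

\begin{proof}
We have $1/\beta=1+(1/\eta-1)/74\ge\eta^{-1/74}$. The smallest $k$ allowed in \eqref{eq:second} therefore satisfies $k\le1+148\log(8HC_\infty)/\log(1/\eta)$. Hence $B^k\le B(8HC_\infty)^{148\rho}$ and $\iota_k=\widetilde O(d/(1-\eta))$.
\end{proof}

\textbf{Weak completeness is statistically efficient.} For fixed $B$ and $\eta<1$, and $\eR=0$, accuracy $\epsilon$ takes $\widetilde O(\mathrm{poly}(C_\infty,H)\,d/\epsilon^2)$ episodes. Taking $\eta=\sqrt{\eF/H}$ gives the form stated in the abstract. If only $C_2$ is finite, we choose $k$ in \eqref{eq:first} according to $\epsilon$, and $\widetilde O\big(Bd\,(C_2H/\epsilon)^{O(1+\rho)}\big)$ episodes suffice. The constant $74$ is not optimized. Since $1/\beta\ge1/(74\eta)$, the exponent $74\rho$ improves to $(1+o(1))\rho$ as $\eta\to0$.

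\textbf{Comparing to fitted Q-learning and importance sampling.} The analysis of fitted Q-learning has polynomial constants but leaves the floor \eqref{eq:floor}. Importance sampling over whole trajectories has no floor but costs $B^H$. Theorem~\ref{thm:main} needs windows of length only $O(\log(C_\infty H))$ for fixed $\eta$. The factor $B^k$ also does not multiply the realizability error $\eR$.

\textbf{Technical challenges.} One-step tests miss a part of each residual. That part is multiplied by $H\sqrt{C_\infty}$ when we sum over steps and change measure, which is why Theorem~\ref{thm:zero} needs $\eta\lesssim1/(H^2C_\infty)$. For $\eta$ close to one there is a further difficulty. The class tells us only the \emph{sign} of a backup, and only where the backup is nearly extreme. From this we must extract a contraction that holds at every scale down to $1/\sqrt K$.

\subsection{Sketch of the Analysis}

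Fix a bounded function $\varphi$ and let $\psi=P_h\varphi$. We apply Definition~\ref{def:weak} to shifted, stretched and clipped copies of $\varphi$, one for each level $t\in\cT$. Each copy gives a set that separates the points where $\psi$ is well above $t$ from those where it is well below $t$. The set can err only where $\varphi(s_{h+1})$ has large conditional variance. Combining the sets gives a witness of type (W2). Consequently, if $\psi$ is uncorrelated with all witnesses under some distribution, then under that distribution
\begin{equation}\label{eq:poincare}
\E\psi^2\lesssim\frac{\eta}{1-\eta}\,\E\,\Var[\varphi(s_{h+1})\mid z_h].
\end{equation}

Now let $\psi_j$ be the conditional mean of the step-$l$ residual given $z_j$, when the policy $\pi$ is followed. Inside a window, $\psi_j(z_j)$ is a martingale under $\pi$. The variance in \eqref{eq:poincare} is therefore $\E\psi_{j+1}^2-\E\psi_j^2$. Rearranging gives $\E\psi_j^2\le\beta\,\E\psi_{j+1}^2$, up to statistical error. However large the constant in \eqref{eq:poincare} is, $\beta$ is less than one. No change of measure occurs inside the window, so $k$ steps gain a factor $\beta^k$. This proves \eqref{eq:first}. For \eqref{eq:second} we show that the residuals are in turn controlled by their $k$-step backups, which closes a self-bounding inequality.

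\section{The Statistical Limits of Weak Completeness}

We say that $K$ episodes are \emph{insufficient} for a family of problems if every learner, on some member of the family, has $v^\star-v^{\hpi}\ge1/32$ with probability at least $1/3$. In both theorems below, the members share a known \emph{linear} class with $d=10$ and $\eR=0$. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[The exponent is necessary]\label{thm:lower}
Fix an integer $B\ge2$ and $\eta\in(0,1]$. For each $k\ge1$ there is a family with $B$ actions, the uniform behavior policy, completeness error $\eta H$, and
\[
H=\Theta(k^3\eta^{-k}),\qquad C_\infty\le C=\Theta(k^3\eta^{-2k}),
\]
for which $K\le\eta B^k/(28k^2\log B)$ episodes are insufficient. The implied constants depend only on $B$ and $\eta$. In particular, for all large $k$:
\begin{itemize}
\item if $\eta<1$, then $(CH)^{\rho/4}$ episodes are insufficient, where $\rho=\log B/\log(1/\eta)$;
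\item if $\eta=1$, then $e^{\Omega(H^{1/3})}$ episodes are insufficient, although $C_\infty=O(H)$.
\end{itemize}
\end{theorem}

Thus the dependence on $\rho$ in Corollary~\ref{cor} is optimal up to a universal factor in the exponent. For fixed $B$ and a fixed ratio $\eF/H$, polynomial sample complexity is possible if and only if the ratio is less than one. The hard instances have six latent states per step, so low rank of the dynamics cannot replace weak completeness.

\begin{theorem}[Propensities are necessary]\label{thm:hidden}
For every $H\ge4$ and $\eF\in[4,H]$ there is a family with two actions, completeness error $\eF$, $C_\infty\le32H$ and $\mu_h(a\mid s)\ge1/(4\eF)$, with the following property. If $\mu$ is unknown and its probabilities are not recorded, then $K\le e^{\eF/4}/9$ episodes are insufficient.
\end{theorem}

At $\eF=\sqrt H$ this family has $\rho=O(1)$. Recording the propensities then reduces its sample complexity from $e^{\Omega(\sqrt H)}$ to $\mathrm{poly}(H)$.

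\begin{remark}[The quantifier matters]
Suppose completeness is required only for value functions induced by $\cF$. Take the family of Theorem~\ref{thm:lower} with $\eta=1$, multiply the rewards by $c\in(0,1]$, and restrict the class to values in $[0,c]$. Realizability is exact and the in-class completeness error is at most $c$. Yet accuracy better than $c/32$ needs $e^{\Omega(H^{1/3})}$ episodes. So with in-class completeness the floor is real at polynomial sample sizes. It disappears under Definition~\ref{def:weak} because that condition also applies to magnified copies of a small function.
\end{remark}

\section{Conclusion, Limitation and Future Directions}

When completeness is measured over all bounded value functions, its error need not limit the accuracy of offline reinforcement learning. Every error below $H$ is compatible with the $1/\sqrt K$ rate, at the cost of a power of $C_\infty H$ that grows linearly in $\log B/\log(H/\eF)$.

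Our results are statistical. Algorithm~\ref{alg} enumerates a net, and we do not know whether a regression oracle can replace the enumeration. The upper and lower exponents differ by a constant factor, and the lower bound is proved along a family in which $C$ and $H$ are polynomially related. We assume coverage of all policies, as in Theorem~3.1 of \citet{yin2022}. It remains open what weak completeness gives under single-policy coverage, and whether it supports variance-aware bounds like theirs.

\begin{thebibliography}{99}\small
\bibitem[Amortila et~al.(2024)]{amortila2024} P.~Amortila, D.~J. Foster, N.~Jiang, A.~Sekhari and T.~Xie. Harnessing density ratios for online reinforcement learning. \emph{ICLR}, 2024.
\bibitem[Antos et~al.(2008)]{antos2008} A.~Antos, C.~Szepesv\'ari and R.~Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning}, 2008.
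\bibitem[Chen and Jiang(2019)]{chen2019} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
\bibitem[Di et~al.(2024)]{di2024} Q.~Di, H.~Zhao, J.~He and Q.~Gu. Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. \emph{ICLR}, 2024.
\bibitem[Foster et~al.(2022)]{foster2022} D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem[Golowich and Moitra(2024)]{golowich2024} N.~Golowich and A.~Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. \emph{RLC}, 2024.
\bibitem[Hu and Wager(2023)]{hu2023} Y.~Hu and S.~Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 2023.
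\bibitem[Jia et~al.(2024)]{jia2024} Z.~Jia, A.~Rakhlin, A.~Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.
\bibitem[Li and Jiang(2026)]{li2026} X.~Li and N.~Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
\bibitem[Liu et~al.(2026)]{liu2026} H.~Liu, B.~Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
\bibitem[Munos and Szepesv\'ari(2008)]{munos2008} R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR}, 2008.
\bibitem[Scarf(1958)]{scarf1958} H.~Scarf. A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}, 1958.
\bibitem[Schapire(1990)]{schapire1990} R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 1990.
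\bibitem[Tkachuk et~al.(2024)]{tkachuk2024} V.~Tkachuk, G.~Weisz and C.~Szepesv\'ari. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. \emph{NeurIPS}, 2024.
\bibitem[van der Laan and Kallus(2025)]{vanderlaan2025} L.~van der Laan and N.~Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.
\bibitem[Wang et~al.(2020)]{wang2020} R.~Wang, R.~Salakhutdinov and L.~F. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. \emph{NeurIPS}, 2020.
\bibitem[Xie and Jiang(2020)]{xie2020} T.~Xie and N.~Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. \emph{UAI}, 2020.
\bibitem[Xie and Jiang(2021)]{xie2021} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
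\bibitem[Yin et~al.(2022)]{yin2022} M.~Yin, M.~Wang and Y.-X. Wang. Offline reinforcement learning with differentiable function approximation is provably efficient. arXiv:2210.00750, 2022.
\bibitem[Zanette(2023)]{zanette2023} A.~Zanette. When is realizability sufficient for off-policy reinforcement learning? \emph{ICML}, 2023.
\bibitem[Zanette and Wainwright(2022)]{zanette2022} A.~Zanette and M.~J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Zhan et~al.(2022)]{zhan2022} W.~Zhan, B.~Huang, A.~Huang, N.~Jiang and J.~D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.
\end{thebibliography}

\appendix
\newpage
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Notation and basic constructions}\label{app:basic}

Fix a candidate $f^\circ$ with $\norm{f_h^\circ-Q_h^\star}_\infty\le\epsilon_0$ for all $h$. We use the following notation.

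\begin{tabular}{p{1.1in}p{4.8in}}
$\pi^\circ,\ V^\circ,\ \widehat V$ & the greedy policy of $f^\circ$, and the values of $f^\circ$ and $\widehat f$\\
$\xi_h$ & the residual $\widehat f_h-T_h\widehat V_{h+1}$, which satisfies $|\xi_h|\le H$\\
$\xi_h^\circ$ & the residual $f_h^\circ-T_hV^\circ_{h+1}$, which satisfies $|\xi_h^\circ|\le2\epsilon_0$\\
$e_h$ & $\widehat f_h-f_h^\circ$\\
$\psi^\pi_{j,l}(z)$ & the mean of $\xi_l(z_l)$ when $z_j=z$ and $\pi$ is followed after step $j\le l$\\
$M^2,\ R^2$ & $\sup_{\pi,h}\E_\pi e_h(z_h)^2$ and $\sup_{\pi,h}\E_\pi\xi_h(z_h)^2$\\
$t_{\min}$ & $H2^{-J}$
\end{tabular}

Expectations are over a fresh episode, with $\widehat f$ held fixed. The sequence $\tau_m$ is increasing, and $\epsilon_0\le\tau_0/4$ and $t_{\min}\le H/K\le\tau_0$.

Completeness enters the proofs only through the next lemma.

\begin{lemma}\label{lem:G}
For every $h$ and every $V$ with $\norm V_\infty\le1$ there is $g\in\cG$ with $\norm{g-P_hV}_\infty\le\eta$.
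\end{lemma}

\begin{proof}
Choose $g_\pm\in\cN$ within $\eF+\alpha$ of $T_h(\pm HV)$, and take $g=(g_+-g_-)/(2H)$.
\end{proof}

\begin{lemma}\label{lem:tests}
With probability at least $1-\delta$, every test $(i,j,l,\pi,w)$ used by the algorithm satisfies
\begin{equation}\label{eq:test}
\E_{i,\pi}\big[w(z_j)\xi_l(z_l)\big]\le\tfrac14\E_{i,\pi}w(z_j)^2+\tau_{l-i}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a candidate $f$ and a test of length $m$, and put $W=\E_{i,\pi}w(z_j)^2$. The product in \eqref{eq:score} is at most $B^m$ and converts $\E_\mu$ into $\E_{i,\pi}$. Also $|wY^f_l-w^2/8|\le\frac98H|w|$. Hence
\[
\E_\mu X=\E_{i,\pi}[w(z_j)Y_l^f]-W/8,\qquad|X|\le\tfrac98B^mH^2,\qquad\E_\mu X^2\le\tfrac{81}{64}B^mH^2W.
\]
Let $\lambda=1/(21B^mH^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^{\pm\lambda X}\le\exp(\pm\lambda\E X+\lambda^2\E X^2)$. By Markov's inequality, with probability at least $1-2e^{-\iota_m}$,
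\begin{equation}\label{eq:dev}
|\bar X-\E_\mu X|\le\lambda\E_\mu X^2+\frac{\iota_m}{\lambda K}\le\frac W{16}+u_m .
\end{equation}
For a given triple $(i,j,l)$, the score depends only on $f_l$, $f_{l+1}$, $\pi_{i+1},\dots,\pi_l$ and $w$. This leaves at most $e^{(m+2)\Lambda}|\cW|$ choices. There are at most $(H+1)^3$ triples, so \eqref{eq:dev} holds for all candidates and tests with probability at least $1-\delta$.

On this event every test gives $f^\circ$ a value $\bar X-u_m\le2\epsilon_0\sqrt W-W/16\le16\epsilon_0^2$. Thus $\mathrm{Score}(\widehat f)\le16\epsilon_0^2$. Applying \eqref{eq:dev} to $\widehat f$ gives $\E_{i,\pi}[w\xi_l]\le\frac3{16}W+16\epsilon_0^2+2u_m$.
\end{proof}

The rest of the upper-bound analysis takes place on the event of Lemma~\ref{lem:tests}.

\subsection{Suboptimality decomposition}

The first part of the next lemma is the telescoping argument of \citet{xie2020}.

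\begin{lemma}\label{lem:decomp}
We have
\begin{equation}\label{eq:gap}
v^\star-v^{\hpi}\le2H\epsilon_0+\sum_{l=1}^H\big(|\E_{\hpi}\xi_l|+|\E_{\pi^\circ}\xi_l|\big).
\end{equation}
Moreover, for each $h$, pointwise,
\begin{equation}\label{eq:sandwich}
\sum_{l=h}^H\psi^{\pi^\circ}_{h,l}-2H\epsilon_0\le e_h\le\sum_{l=h}^H\psi^{\hpi}_{h,l}+2H\epsilon_0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\widehat f_l(z_l)\le\widehat V_l(s_l)$, telescoping gives $\sum_l\E_\pi\xi_l\le\E\widehat V_1(s_1)-v^\pi$ for every $\pi$, with equality for $\hpi$. So $v^{\pi^\circ}-v^{\hpi}\le\sum_l(\E_{\hpi}\xi_l-\E_{\pi^\circ}\xi_l)$. Each action of $\pi^\circ$ is within $2\epsilon_0$ of maximizing $Q^\star$, so $v^\star-v^{\pi^\circ}\le2H\epsilon_0$. This proves \eqref{eq:gap}. Next,
\begin{equation}\label{eq:e}
e_h=\xi_h-\xi_h^\circ+P_h(\widehat V_{h+1}-V^\circ_{h+1}),
\end{equation}
and $e_{h+1}(s,\pi^\circ_{h+1}(s))\le(\widehat V_{h+1}-V^\circ_{h+1})(s)\le e_{h+1}(s,\hpi_{h+1}(s))$. Iterating each side gives \eqref{eq:sandwich}.
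\end{proof}

\section{Analyzing the multi-step backup of a residual}\label{app:window}

\subsection{From weak completeness to witnesses}

\begin{lemma}\label{lem:witness}
Let $\norm\varphi_\infty\le H$, $\psi=P_h\varphi$ and $v(z)=\frac{\eta}{1-\eta}\Var[\varphi(s_{h+1})\mid z_h=z]$. There is a witness $w$ of type (W2) such that, pointwise,
\[
w\psi\ge\tfrac34w^2-v,\qquad\psi_+\le\tfrac72\max\{w,\sqrt v,t_{\min}\}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} For $t\in\cT$ let $y_t=4\eta(\varphi-t)/t$ and $V_t=\clip_{[-1,1]}(y_t)$. Let $g_t\in\cG$ approximate $P_hV_t$ as in Lemma~\ref{lem:G}. Given $z_h=z$, the variable $y_t(s_{h+1})$ has mean $4\eta(\psi-t)/t$ and variance $16\eta(1-\eta)v/t^2$.

If $g_t(z)>0$, then $P_hV_t(z)\ge-\eta$, and Lemma~\ref{lem:clip} gives $4\eta(\psi-t)/t\ge-\eta-4\eta v/t^2$. If $g_t(z)\le0$, then $P_hV_t(z)\le\eta$, and the same lemma applies to $-y_t$. Therefore
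\begin{equation}\label{eq:levels}
g_t(z)>0\ \Longrightarrow\ \psi\ge\frac{3t}4-\frac vt,\qquad\qquad g_t(z)\le0\ \Longrightarrow\ \psi\le\frac{5t}4+\frac vt .
\end{equation}

\textbf{Step 2.} Let $w=\max_tt\cdot\mathbf 1\{g_t>0\}$. The first claim is trivial where $w=0$. Elsewhere it follows from \eqref{eq:levels} with $t=w(z)$.

For the second claim, fix $z$ and put $x=\max\{w,\sqrt v,t_{\min}\}$. If $x\ge H$, then $\psi\le x$. Otherwise some $t\in\cT$ lies in $(x,2x]$. Since $t>w(z)$, we have $g_t(z)\le0$, and \eqref{eq:levels} gives $\psi\le5x/2+x$.
\end{proof}

\subsection{Contraction inside a window}

Fix $k\ge1$, write $\tau=\tau_k$, and define
\begin{equation}\label{eq:omega}
\omega^2=\beta^kR^2+74\tau^2 .
\end{equation}

\begin{lemma}\label{lem:window}
Let $\pi$ be the greedy policy of a candidate and let $k<l\le H$. Then $\norm{\psi^\pi_{l-k,l}}_{\mu,l-k}\le\omega$.
\end{lemma}

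\begin{proof}
Put $i=l-k$, and write $\E=\E_{i,\pi}$, $\psi_j=\psi^\pi_{j,l}$ and $A_j=\E\psi_j(z_j)^2$. Fix $j$ with $i\le j<l$. Then $\psi_j=P_j\varphi$ for $\varphi(s)=\psi_{j+1}(s,\pi_{j+1}(s))$. Under $\E$ the action at step $j+1$ is chosen by $\pi$, so $\varphi(s_{j+1})=\psi_{j+1}(z_{j+1})$. The function $v$ of Lemma~\ref{lem:witness} therefore satisfies
\begin{equation}\label{eq:mart}
\E v(z_j)=\frac\eta{1-\eta}(A_{j+1}-A_j).
\end{equation}

Let $w$ be the witness for $\varphi$. By the Markov property and the test $(i,j,l,\pi,w)$,
\[
\tfrac34\E w^2-\E v\le\E[w\psi_j]=\E[w(z_j)\xi_l(z_l)]\le\tfrac14\E w^2+\tau^2 .
\]
Hence $\E w^2\le2(\E v+\tau^2)$. The second claim of Lemma~\ref{lem:witness} now gives
\[
\E(\psi_j)_+^2\le\tfrac{49}4\big(\E w^2+\E v+\tau^2\big)\le37(\E v+\tau^2).
\]
The negative part obeys the same bound. To see this, take the witness $w'$ for $-\varphi$ and use the test function $-w'$.

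Add the two bounds and use \eqref{eq:mart}. With $c=74\eta/(1-\eta)$ we get $A_j\le c(A_{j+1}-A_j)+74\tau^2$. Since $\beta=c/(1+c)$, this says
\[
A_j\le\beta A_{j+1}+(1-\beta)\,74\tau^2 .
\]
Iterating yields $A_i\le\beta^kA_l+74\tau^2$. Finally $A_l\le R^2$ and $A_i=\norm{\psi_i}^2_{\mu,i}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The first part}

Let $\pi\in\{\hpi,\pi^\circ\}$. If $l>k$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:window} give
\[
|\E_\pi\xi_l|=|\E_\pi\psi^\pi_{l-k,l}(z_{l-k})|\le\sqrt{C_2}\,\omega .
\]
Now let $l\le k$. If $\tau\ge H$, then $|\E_\pi\xi_l|\le\tau$. Otherwise choose $t\in\cT\cap(\tau,2\tau]$. The tests $(0,l,l,\pi,\pm t)$ give $t|\E_\pi\xi_l|\le t^2/4+\tau^2$, so $|\E_\pi\xi_l|\le3\tau/2$. In both cases $|\E_\pi\xi_l|\le\omega$.

Since $2\epsilon_0\le\omega$, the decomposition \eqref{eq:gap} yields
\begin{equation}\label{eq:gapomega}
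v^\star-v^{\hpi}\le3H\sqrt{C_2}\,\omega .
\end{equation}
As $R\le H$, we have $\omega\le H\beta^{k/2}+9\tau$. This proves \eqref{eq:first}.

\subsection{The second part}

\textbf{Step 1: bounding $e_h$ by $\omega$.} Fix $h$, let $g=(e_h)_+$, and write $\norm\cdot=\norm\cdot_{\mu,h}$. If $h\le l\le h+k$, the test $(h,h,l,\hpi,g/H)$ gives
\[
\E_\mu[g\,\psi^{\hpi}_{h,l}]\le\frac{\norm g^2}{4H}+H\tau^2 .
\]
If $l>h+k$, then Jensen's inequality, concentrability and Lemma~\ref{lem:window} give
\[
\norm{\psi^{\hpi}_{h,l}}^2\le\E_{h,\hpi}\,\psi^{\hpi}_{l-k,l}(z_{l-k})^2\le C_\infty\omega^2,
\qquad\text{so}\qquad
\E_\mu[g\,\psi^{\hpi}_{h,l}]\le\frac{\norm g^2}{4H}+HC_\infty\omega^2 .
\]
Also $2H\epsilon_0\E_\mu g\le\norm g^2/4+H^2\tau^2/4$. Multiply the upper bound in \eqref{eq:sandwich} by $g$ and integrate. Since $\tau\le\omega$,
\[
\norm g^2\le\tfrac12\norm g^2+\tfrac54H^2C_\infty\omega^2 .
\]
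The same argument applies to $g=(-e_h)_+$, with the policy $\pi^\circ$, the test function $-g/H$ and the lower bound in \eqref{eq:sandwich}. Hence $\norm{e_h}^2\le5H^2C_\infty\omega^2$. By concentrability, $M\le\sqrt5\,HC_\infty\omega$.

\textbf{Step 2: self-bounding.} For any policy $\pi$ and $h<H$,
\begin{equation}\label{eq:VM}
\E_\pi(\widehat V_{h+1}-V^\circ_{h+1})(s_{h+1})^2\le\E_\pi\max_ae_{h+1}(s_{h+1},a)^2\le M^2,
\end{equation}
because choosing the maximizing action at step $h+1$ is itself a policy. For $h=H$ the left side is zero. By \eqref{eq:e} and Jensen's inequality, $R\le2M+2\epsilon_0\le5HC_\infty\omega$.

Substitute this into \eqref{eq:omega} and use $\beta^k\le(8HC_\infty)^{-2}$. We get $\omega^2\le\frac{25}{64}\omega^2+74\tau^2$, so $\omega\le11.1\tau$. Now \eqref{eq:gapomega} gives \eqref{eq:second}. \qed

\section{Tests of length zero: proof of Theorem~\ref{thm:zero}}\label{app:zero}

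Write $\tau=\tau_0$. Since $t_{\min}/H\le\alpha/H\le\eta$, there is $b\in[\eta,2\eta]$ with $Hb\in\cT$. It satisfies $b\le1/(256H^2C_\infty)$.

\textbf{Step 1: approximating a backup.} Let $\norm\varphi_\infty\le H$ and put $\varphi_t^\pm=\clip_{[0,1]}(\pm\varphi/t-1)$. Then
\[
\varphi=\clip_{[-t_{\min},t_{\min}]}(\varphi)+\sum_{t\in\cT}t(\varphi_t^+-\varphi_t^-).
\]
Let $g_t^\pm\in\cG$ approximate $P_h\varphi_t^\pm$ as in Lemma~\ref{lem:G}, and set $U=\sum_tt[(g_t^+-b)_+-(g_t^--b)_+]$. Fix $z$, and let $q(x)=\min\{2b,\Pr(|\varphi(s_{h+1})|>x\mid z_h=z)\}$. At this $z$,
\[
0\le P_h\varphi_t^\pm-(g_t^\pm-b)_+\le q(t).
\]
The two kinds of error enter with opposite signs, and $q$ is nonincreasing. Therefore
\[
|P_h\varphi-U|\le t_{\min}+\sum_{t\in\cT}t\,q(t)\le t_{\min}+2\int_0^\infty q(x)\,dx .
\]
For any $x_0>0$ the integral is at most $2bx_0+P_h(|\varphi|-x_0)_+\le2bx_0+P_h(\varphi^2)/(4x_0)$. Optimizing over $x_0$ gives
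\[
|P_h\varphi-U|\le t_{\min}+\sqrt{8b\,P_h(\varphi^2)} .
\]

\textbf{Step 2: testing the residual.} Take $\varphi=\widehat V_{h+1}-V^\circ_{h+1}$ and $w=\clip_{[-H,H]}(e_h-U)$, which has type (W4). By \eqref{eq:e} and $|\xi_h|\le H$, we have $|\xi_h-w|\le\frac32\tau+\sqrt{8bP_h(\varphi^2)}$. With $\norm\cdot=\norm\cdot_{\mu,h}$, inequality \eqref{eq:VM} gives $\norm{\xi_h-w}^2\le\frac92\tau^2+16bM^2$. The test $(h,h,h,\hpi,w)$ then yields
\[
\norm{\xi_h}^2=\norm{\xi_h-w}^2+2\E_\mu[w\xi_h]-\norm w^2\le\tfrac{13}2\tau^2+16bM^2 .
\]

\textbf{Step 3: self-bounding.} Let $x=\max_h\norm{\xi_h}_{\mu,h}$. Under any policy, each $\psi^\pi_{h,l}(z_h)$ has second moment at most $C_\infty x^2$, by Jensen's inequality and concentrability. So \eqref{eq:sandwich} gives $M\le2H\sqrt{C_\infty}\,x+H\tau/2$. It follows that $16bM^2\le x^2/2+\tau^2/32$, and Step~2 gives $x\le4\tau$. By \eqref{eq:gap},
\[
v^\star-v^{\hpi}\le H\tau/2+2H\sqrt{C_2}\,x\le9H\sqrt{C_2}\,\tau .
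\]
This proves the theorem. \qed

\section{The lower bounds}\label{app:lower}

Both theorems use one construction. The learner must decide whether to enter a game whose value depends on an unknown sign $\chi\in\{\pm1\}$. The game has many rounds, and a player leaves it early with high probability under every policy. In the data, the effects of $\chi$ on these early exits cancel between two hidden types of state.

\subsection{The construction}

The parameters are $\eta\in(0,1]$, an integer $n\ge1/\eta$, a rate $\lambda\in(0,1/4]$ and a round length $L$. Put $H=nL+3$ and
\[
p=\frac1{4\eta n}\le\frac14,\qquad\Delta_j=\frac14(1-2p\eta)^{n+1-j},\qquad D_j=(1-2p)\Delta_{j+1}.
\]
Then $\Delta_{n+1}=1/4$ and $\Delta_1\ge(1-2p\eta n)/4=1/8$.

\textbf{States.} There are five labels: \textsf{root}, \textsf{wait}, \textsf{play}, \textsf{win} and \textsf{lose}. Each label except \textsf{play} is a single state. The label \textsf{play} has $2N$ states. At each step, $N$ of them carry flag $1$ and $N$ carry flag $0$. A move to \textsf{play} with a given flag lands on a uniformly random state with that flag. A member of the family is specified by $\chi$ and by the flag assignments. The learner sees labels and state identities, but not flags.

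\textbf{Dynamics.} The states \textsf{win} and \textsf{lose} are absorbing. The only reward is $1$ for being at \textsf{win} at step $H$. The initial state is \textsf{root} or \textsf{wait}, with probability $1/2$ each. At \textsf{root}, action $1$ enters round $1$, and any other action leads to \textsf{win} or \textsf{lose} with probability $1/2$ each.

Round $j\le n+1$ starts at step $2+(j-1)L$ and takes place in \textsf{play}. Just before each round, \textsf{wait} enters that round with probability $\lambda$, whatever the action. Otherwise \textsf{wait} stays where it is. Round $n+1$ is a single step, which leads to \textsf{win} with probability $1/2+\chi/4$ and to \textsf{lose} otherwise. At steps where \textsf{root} or \textsf{play} cannot occur, they lead to \textsf{lose}.

Each round $j\le n$ can end with the following \emph{lottery}.
\begin{itemize}
\item With flag $1$, exit with probability $\eta$. An exit wins with probability $1/2+\chi D_j$.
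\item With flag $0$, exit with probability $\eta p/(1-p)$. An exit wins with probability $1/2-\chi D_j$.
\end{itemize}
An exit that does not win leads to \textsf{lose}. Without an exit, round $j+1$ starts.

\textbf{Design I (Theorem~\ref{thm:lower}).} There are $B$ actions, $\mu$ is uniform, and $L=k+1$. Every round starts with flag $1$. Each of the first $k$ steps of a round $j\le n$ works as follows.
\begin{itemize}
\item Action $1$ stays in \textsf{play}. The flag is kept with probability $\eta$ and is otherwise redrawn from $\mathrm{Bernoulli}(p)$.
\item Any other action leads to \textsf{lose} with probability $1/(2k)$. Otherwise it stays in \textsf{play} and the flag is redrawn from $\mathrm{Bernoulli}(p)$.
\end{itemize}
At the last step every action triggers the lottery. Set $\lambda=\eta^{k+1}/(4k)$ and $n=\lceil k\log B/\lambda\rceil$.

\textbf{Design II (Theorem~\ref{thm:hidden}).} There are two actions and $L=1$. Every round starts with a uniformly random flag. In rounds $j\le n$, action $1$ triggers the lottery and action $2$ leads to \textsf{lose}. In \textsf{play}, the policy $\mu$ takes action $1$ with probability $p$ at flag $1$ and with probability $1-p$ at flag $0$. Elsewhere it is uniform. Set $\eta=\eF/H$, $n=H-3$ and $\lambda=\eta/4$. Then $\eta n\ge\eF-3\ge1$, and all action probabilities are at least $p\ge1/(4\eF)$.

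\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:hidden}}

\textbf{Step 1: realizability and completeness.} Let $\cF$ consist of all functions of the label and of $\mathbf 1\{a=1\}$ that are bounded by $H+1$. This is a linear class with $d=10$.

Suppose round $j+1$ has optimal value $1/2+\chi\Delta_{j+1}$ for both flags, as it does for $j=n$. We have
\[
\eta D_j+(1-\eta)\Delta_{j+1}=\Delta_j=-\frac{\eta p}{1-p}D_j+\Big(1-\frac{\eta p}{1-p}\Big)\Delta_{j+1}.
\]
So the lottery of round $j$ has value $1/2+\chi\Delta_j$ for both flags. Action $1$ is optimal throughout the round, and the other action values do not depend on the flag either. By backward induction, $Q_h^\star\in\cF$ for all $h$.

For fixed step, label and action, the next-state laws of the two flags share a component of mass at least $1-\eta$. If $\norm V_\infty\le H$, the two values of $T_hV$ thus differ by at most $2\eta H$. Their midpoint defines an element of $\cF$, so the completeness error is at most $\eta H$.

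\textbf{Step 2: concentrability.} Under any policy, including one that knows the flags, a player who starts round $j\le n$ leaves \textsf{play} during that round with probability at least $2\lambda$. In Design II, the flag is $1$ with probability $1/2$, and then either action leaves with probability at least $\eta$. In Design I, consider flag $1$ with $i$ steps to go before the lottery. The probability of leaving is at least $\eta^{i+1}/(2k)$, by induction on $i$. Indeed, it is $\eta$ for $i=0$. For $i>0$, action $1$ keeps the flag with probability $\eta$, and every other action loses with probability $1/(2k)$.

Let $x_j^\pi$ be the probability of starting round $j$ under $\pi$. The inflow from \textsf{wait} into round $j$ is $\frac\lambda2(1-\lambda)^{j-1}$ under every policy. So $x^\pi_{j+1}\le(1-2\lambda)x_j^\pi+\frac\lambda2(1-\lambda)^j$, and induction gives
\begin{equation}\label{eq:mass}
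\tfrac\lambda2(1-\lambda)^{j-1}\le x_j^\pi\le(1-\lambda)^{j-1}\qquad\text{for all $\pi$ and all }j\le n+1 .
\end{equation}
In particular $x_j^\pi/x_j^\mu\le2/\lambda$.

States with the same label and flag are equally likely under any policy. The probabilities of \textsf{root} and \textsf{wait} do not depend on the policy. From step $2$ on, \textsf{win} and \textsf{lose} each have probability at least $1/8$ under $\mu$. It remains to treat \textsf{play}.

In Design I, consider a step of round $j$ other than the first. By requiring the previous action to differ from $1$, we see that each flag has probability at least $x_j^\mu(1-\frac1{2k})^k(1-\frac1B)p\ge x_j^\mu p/4$ under $\mu$. Hence
\[
C_\infty\le B\cdot\frac2\lambda\cdot\frac4p=\frac{32B\eta n}\lambda=:C .
\]
The values of $H$ and $C$ have the orders stated in Theorem~\ref{thm:lower}. In Design II the flag is uniform under every policy, so $C_\infty\le2/(\lambda p)=32n\le32H$.

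\textbf{Step 3: one episode rarely reveals $\chi$.} First ignore state identities, so that an episode consists of labels, actions and rewards. In Design I, also reveal the steps at which the flag is redrawn, which can only help the learner. Call an episode \emph{quiet} if it does not reach round $n+1$ and, in Design I, the flag is redrawn at least once in every round whose lottery it reaches.

At each lottery of a quiet episode, the flag is $\mathrm{Bernoulli}(p)$ given everything observed so far. In Design I this holds because the flag was redrawn and has affected no observation since. In Design II it follows from Bayes' rule, given that action $1$ was taken. With this flag law, the lottery wins with probability $\eta p$, loses with probability $\eta p$, and otherwise continues. These probabilities do not depend on $\chi$.

Every quiet episode therefore has the same probability under both signs. The total variation distance between the two episode laws is thus at most the probability $q$ of not being quiet. By \eqref{eq:mass},
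\begin{align*}
\text{Design I:}\quad&q\le e^{-\lambda n}+n(\eta/B)^k\le(1+n\eta^k)B^{-k}\le\frac{7k^2\log B}{\eta B^k},\\
\text{Design II:}\quad&q\le e^{-\lambda n}\le e^{-(\eF-3)/4}.
\end{align*}
In both theorems the bound on $K$ implies $Kq\le1/4$.

\textbf{Step 4: identities do not help.} Draw the flag assignments uniformly and independently across steps. With probability at least $1-HK^2/N$, no two episodes visit the same \textsf{play} state at the same step. Given this event and all labels, flags and actions, the identities at each step are a uniformly random list of distinct states. Their law depends on neither the flags nor $\chi$. The two laws of the dataset are therefore at total variation distance at most $Kq+2HK^2/N$. This is at most $1/3$ when $N$ is large enough.

At \textsf{root}, action $1$ has optimal action value $1/2+\chi\Delta_1$, and the other actions have $1/2$. The initial state is \textsf{root} with probability $1/2$, and $\Delta_1\ge1/8$. A policy with $v^\star-v^{\hpi}<1/32$ must therefore take action $1$ there with probability above $1/2$ if $\chi=1$, and below $1/2$ if $\chi=-1$. Such a policy identifies $\chi$. With $\chi$ uniform, every rule for guessing it errs with probability at least $(1-1/3)/2=1/3$. Hence the learner fails with probability at least $1/3$ on some member of the family.

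Finally, for $\eta<1$ we have $(CH)^{\rho/4}=\mathrm{poly}(k)\,B^{3k/4}$, and for $\eta=1$ we have $k=\Theta(H^{1/3})$. This gives the two consequences stated in Theorem~\ref{thm:lower}. \qed

\section{Auxiliary lemma}

The following is a form of the mean--variance bound of \citet{scarf1958}.

\begin{lemma}\label{lem:clip}
Let $\eta\in(0,1)$ and let $y$ be a bounded random variable with $\E\,\clip_{[-1,1]}(y)\ge-\eta$. Then
\[
\E y\ge-\eta-\frac{\Var(y)}{4(1-\eta)} .
\]
\end{lemma}

\begin{proof}
Let $\gamma=1-\eta$ and $Z=y+1$. Since $\clip_{[-1,1]}(y)+1\le Z_+$, we have $\E Z_+\ge\gamma$. If $\E Z\ge\gamma$ there is nothing to prove. Otherwise $c=2\gamma-\E Z$ is positive. The inequality $4cZ_+\le(Z+c)^2$ then gives
\[
4\gamma(2\gamma-\E Z)\le\E(Z+c)^2=4\gamma^2+\Var(y).
\]
Hence $\E Z\ge\gamma-\Var(y)/(4\gamma)$, which is the claim.
\end{proof}

\end{document}
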